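# Inside the Gray Area: Decentralized Bounds on the Unstable Modes of Power Electronics-Dominated Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized gain and phase conditions certify the small-signal stability of a multi-converter system when they hold at all frequencies. This paper establishes what they imply when they fail, assuming only open-loop stable linear models of the converters and the network. First, given gain bounds below a transition frequency and phase bounds above it, we derive an explicit region containing all unstable poles. The region is independent of the number of converters and, apart from one level set, exact for those bounds. Second, given a gain margin and a phase margin that hold at infinite frequency, we bound the sum of the growth rates of all unstable modes by a sum of local indices. Each index integrates the violations of one converter and vanishes if that converter meets the margins. Under a phase margin $\delta\le\pi/2$, a large gain ratio $r$ contributes in proportion to $r^{\pi/(2\delta)}$, and both this exponent and its constant are optimal. For networks known only through a constant gain bound, we also obtain a lower bound of the same additive form.

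**Index Terms.** Decentralized stability conditions, device-level diagnosis, growth rate, power converters, small gain theorem, small phase theorem, unstable modes.

## I. Introduction

Power systems now contain many converters with different, often proprietary, controllers. Closed-loop models of such systems are hard to assemble, which motivates stability conditions that each device can check from its own frequency response. Passivity is the classical example [2]. Using matrix phases [3] and the mixed small gain-phase theorem [4], Huang *et al.* [1] obtained a more flexible test: at each frequency, either all converter gains or all converter phases must fit the corresponding curve of the network.

The frequencies at which this test fails are called the *gray area* in [1]. Two unstable test systems in that paper oscillate at 15 Hz and 11.3 Hz, inside gray areas of 14.4–26 Hz and 10.2–14.1 Hz, and the instabilities are attributed to the converters that create those areas. This is how an operator would like to use the test. However, the stability theorem gives no information about the frequency, speed or number of unstable modes, or about how much each violation matters.

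Later work reduces conservatism through Davis–Wielandt shells [5], scaled relative graphs [6], partitioned conditions [7] and frequency-domain quadratic constraints [8]; see [9] for a survey. Ref. [8] also ranks suspect converters by their margins in a matrix inequality, which measure how far the certificate is from holding. Ref. [10] certifies damping through local gain conditions evaluated at complex frequencies. To our knowledge, none of these works converts a *violated* condition on the imaginary axis into a bound on the unstable poles.

This paper provides such bounds for the linearized, open-loop stable systems of [1], with arbitrary topology and R/X ratios.

- **Where the unstable poles can be.** For gain bounds below one transition frequency and phase bounds above it, Theorem IV.1 gives an explicit function $R$. Every unstable pole satisfies $R\ge1$, and every point with $R>1$ is a pole of some system obeying the bounds. In particular, an oscillation can lie outside the gray area.
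- **How much instability each converter can account for.** For prescribed margins that hold at infinite frequency, and any pattern of gain and phase bands, Theorem V.1 proves
$$\sum_{\text{unstable poles}}\operatorname{Re}\lambda\ \le\ \sum_{\text{converters}}J_i ,$$
where $J_i$ integrates the violations of converter $i$. The stability theorem of [1] corresponds to $J_i=0$ for all $i$. Proposition V.3 shows that the charge for large gain violations is optimal.

The proofs draw on several earlier ideas. Integral relations for unstable poles go back to Bode [11], and subharmonic functions were applied to multivariable feedback in [12]. Our counting argument is related to value-distribution identities [13] and to Lieb–Thirring inequalities for non-selfadjoint operators [14]. The pole region is motivated by the theory of polynomial hulls fibered over the circle [15], [16], and uses a Keldysh–Sedov formula [17]. The forbidden region in Section V is that of the gain-margin/phase-margin impedance specification [18].

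Section II states the model, and Section III extends gain-phase plots to the right half-plane. Sections IV and V present the two main results. Section VI compares them with small gain and passivity-based analysis, and Section VII concludes.

*Notation:* $\mathbb C_+$ is the open right half-plane, and $\mathcal{RH}_\infty$ is the set of real rational, proper, stable transfer matrices. The class $\mathcal A$ consists of the square matrix functions that are holomorphic in $\mathbb C_+$ and continuous on its closure, including $\infty$. A matrix $X$ has singular values $\sigma_l(X)$, the largest being $\overline\sigma(X)$, and numerical range $W(X)=\{x^*Xx:\|x\|=1\}$. For a scalar function $f$, $\operatorname{tr}f(X)$ is the sum of $f$ over the eigenvalues of $X$, with multiplicity. We write $[x]_+=\max(x,0)$, $\log^+x=[\log x]_+$ and $\operatorname{cone}[a,b]=\{re^{j\theta}:r\ge0,\ a\le\theta\le b\}$.

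## II. Modeling of Multi-Converter Power Systems

Following [1], we consider the negative feedback interconnection of
$$G(s)=\operatorname{diag}(G_1(s),\dots,G_N(s))\quad\text{and}\quad H(s)=\widetilde{\mathbf Y}_{\rm grid}^{-1}(s).$$
Here $H$ is the rescaled network impedance, and $G_i$ is the rescaled $2\times2$ admittance $\widetilde{\mathbf Y}_{{\rm C},i}$ of converter $i$, rotated into the global $dq$ frame. The rotation changes neither singular values nor numerical ranges. A block $G_i$ may also represent a synchronous generator, and $H$ may be an equivalent network that includes grid-forming devices.

Throughout, $G,H\in\mathcal{RH}_\infty$, $L=GH$, and $I+L(\infty)$ is invertible. The *unstable poles* $\lambda_n$ are then the zeros of $\det(I+L(s))$ in $\mathbb C_+$, counted with multiplicity. Their *total growth rate* is
$$\Lambda=\sum_n\operatorname{Re}\lambda_n .$$

If all lines are RL branches with an identical R/X ratio, then $H=A^{-1}\otimes I_2$ for a constant positive definite matrix $A$. Its smallest eigenvalue is the generalized short-circuit ratio (gSCR).

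The following known fact [3] connects gains and phases to the eigenvalues of the loop.

**Lemma II.1.** *Every eigenvalue of $XY$ has modulus at most $\overline\sigma(X)\overline\sigma(Y)$. If $W(X)\subset\operatorname{cone}[a_1,b_1]$ and $W(Y)\subset\operatorname{cone}[a_2,b_2]$, with both widths below $\pi$, then every eigenvalue lies in $\operatorname{cone}[a_1+a_2,b_1+b_2]$.*

*Proof.* The first claim is immediate. For the second, add $\varepsilon e^{j(a_1+b_1)/2}I$ to $X$ and $\varepsilon e^{j(a_2+b_2)/2}I$ to $Y$, so that both numerical ranges avoid $0$. If $XYx=\mu x$ and $y=Yx$, then $\mu=y^*Xy/\overline{x^*Yx}$, which lies in the stated cone. Let $\varepsilon\to0$. ∎

Since $W(G)$ is the convex hull of the sets $W(G_i)$, both hypotheses can be checked one converter at a time.

## III. Gain-Phase Plots and Their Extension

### A. Gain-phase plots

Every example in [1] uses gains at low frequencies and phases at high frequencies. Fix a transition frequency $\omega_T>0$. A **plot** $(m,a,b)$ consists of

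1. an even Lipschitz function $m>0$ on the *gain band* $|\omega|\le\omega_T$;
2. two functions $a,b$ on the *phase band* $|\omega|\ge\omega_T$ (including $\infty$), Lipschitz in $1/\omega$, with $0\le b-a<\pi$ and $a(-\omega)=-b(\omega)$.

A transfer matrix $X$ **conforms** to the plot if $\overline\sigma(X(j\omega))\le m(\omega)$ on the gain band and $W(X(j\omega))\subset\operatorname{cone}[a(\omega),b(\omega)]$ on the phase band. The plot has *positive width* if $b>a$ everywhere. A network with an identical R/X ratio and ${\rm gSCR}\ge\gamma$ conforms to the *constant plot* $(1/\gamma,0,0)$.

### B. Extension to the right half-plane

The map
$$\zeta(s)=\Big(\frac{\omega_T+js}{\omega_T-js}\Big)^{1/2}$$
takes $\mathbb C_+$ conformally onto the first quadrant. The gain band becomes the half-axis $\zeta=x\ge0$, with $\omega=\omega_T\frac{1-x^2}{1+x^2}$. The phase band becomes $\zeta=jy$, $y\ge0$, with $\omega=\omega_T\frac{1+y^2}{1-y^2}$. We regard functions on the two bands as functions of $x$ and $y$. For bounded real $\ell$ and $\theta$, define
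$$F[\ell,\theta](s)=\frac{2j\zeta}{\pi}\left(\int_0^\infty\frac{\ell(x)\,dx}{\zeta^2-x^2}+\int_0^\infty\frac{\theta(y)\,dy}{\zeta^2+y^2}\right).\tag{1}$$

The first term is the Schwarz integral of $\ell(|x|)$ in the upper half-plane, and it is real on the imaginary axis. The second is $j$ times the Schwarz integral of $\theta(|y|)$ in the right half-plane, and it is imaginary on the real axis. Schwarz integrals of Lipschitz data on a circle are continuous up to the boundary. Hence, for data that are Lipschitz as in Section III-A, $F\in\mathcal A$ and
$$\operatorname{Re}F=\ell\ \text{ on the gain band},\qquad \operatorname{Im}F=\theta\ \text{ on the phase band}.\tag{2}$$

Direct integration gives $F[1,0]=1$, $F[0,1]=j$, and
$$F[0,\pi\mathbf 1_{y>\xi}]=\log\beta_\xi,\qquad \beta_\xi=\frac{\xi+j\zeta}{\xi-j\zeta}.\tag{3}$$
We set $\beta_0^2=\beta_\infty^2=1$. The function $\beta_\xi^2$ has modulus one on the gain band and is nonnegative on the phase band.

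Now take a triple $(m,a,b)$ as above, but with $0<b-a<2\pi$. For $\xi\in[0,\infty]$, let $\theta_\xi=b$ for $y<\xi$ and $\theta_\xi=a$ for $y>\xi$, and put $f_\xi=\exp F[\log m,\theta_\xi]$. For $\lambda\in\mathbb C_+$, define
$$\Gamma(\lambda)=\{f_\xi(\lambda):\xi\in[0,\infty]\}\ \cup\ \{f_\xi(\lambda)\beta_\xi(\lambda)^2:\xi\in[0,\infty]\}.\tag{4}$$
By (3), the second arc is obtained from the first by replacing $a$ with $a+2\pi$.

The kernel multiplying $\theta$ in (1) has positive imaginary part, whose integral is one. The argument therefore increases strictly along the first arc as $\xi$ rises from $0$ to $\infty$, and then along the second arc as $\xi$ returns to $0$. The total increase is $2\pi$. Thus $\Gamma(\lambda)$ is a closed curve that meets each ray from the origin exactly once.

We write
$$\mathcal K(\lambda)=\{tp:0\le t\le1,\ p\in\Gamma(\lambda)\},$$
and let $-R(\lambda)$ be the point where $\Gamma(\lambda)$ meets the negative real axis. Computing $R(\lambda)$ requires the integrals (1) and a monotone search in $\xi$.

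## IV. Exact Region of Unstable Modes

Let $(m_C,a_C,b_C)$ be a converter plot of positive width. Let $(m_N,a_N,b_N)$ be a network plot with the same $\omega_T$ that is either constant or of positive width. Construct $\mathcal K$ and $R$ from
$$m=m_Cm_N,\qquad a=a_C+a_N,\qquad b=b_C+b_N .$$
The plots may violate the conditions of [1] in either band.

**Theorem IV.1 (Region of unstable modes).** *Let $\lambda\in\mathbb C_+$.*

1. *If all converters and the network conform to their plots, then all eigenvalues of $L(\lambda)$ lie in $\mathcal K(\lambda)$. In particular, $\lambda$ can be a pole only if $R(\lambda)\ge1$.*
2. *If $R(\lambda)>1$, there are conforming $G_1,H\in\mathcal{RH}_\infty^{2\times2}$ for which $\lambda$ is a pole. For a constant network plot, one can take $H=I_2/\gamma$, that is, a single RL line.*

*Proof.* See Appendix A. ∎

Apart from the level set $R=1$, no criterion using only these plots can exclude a further point of $\mathbb C_+$. For an identical R/X ratio, the common converter plot can be replaced by individual ones.

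**Corollary IV.2 (Two plots account for any mode).** *Suppose the network has an identical R/X ratio. Let converter $i$ conform to its own plot of positive width, with its own transition frequency, and let $\mathcal K_i$ be constructed from that plot. Then every unstable pole $\lambda$ satisfies*
$$-{\rm gSCR}\in\operatorname{conv}\big(\mathcal K_i(\lambda)\cup\mathcal K_{i'}(\lambda)\big)$$
*for some $i,i'$. Conversely, if $-\gamma<0$ is interior to this hull, then $\lambda$ is a pole of a system of at most two converters, each conforming to one of these two plots, on a common bus with short-circuit ratio $\gamma$.*

*Proof.* See Appendix B. ∎

**Example 1 (Oscillations outside the gray area).** Let $m=M>1$ and $b=-a=\pi-\delta$, where $0<\delta<\pi$. All violations are then confined to $|\omega|<\omega_T$. The second arc in (4) is $Me^{j(\pi-\delta)}\beta_\xi^{2\delta/\pi}$, and it meets the negative axis at $\xi=|\zeta(\lambda)|$. The angle under which the segment $[-j\omega_T,j\omega_T]$ is seen from $\lambda$ is $\Theta=\pi-2\arg\zeta(\lambda)$. Substitution gives
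$$R(\lambda)=M\,[\tan(\Theta/4)]^{1/\nu},\qquad \nu=\frac{\pi}{2\delta}.$$

The region $R\ge1$ is the circular segment $\Theta\ge4\arctan M^{-\nu}$. The supremum of the growth rate of a mode is therefore $\omega_T\sinh(\nu\log M)$. The segment stays within $|\operatorname{Im}\lambda|\le\omega_T$ exactly when its defining angle is at least $\pi/2$, that is, when
$$M^\nu\le1+\sqrt2 .$$
For $\delta=30^\circ$, the threshold is $M\approx1.34$. Above it, some conforming system oscillates outside its gray area. As $M\to\infty$, the region fills $\mathbb C_+$, however small $\omega_T$ is.

## V. Decentralized Bound on the Total Growth Rate

### A. Local indices

We now bound all unstable modes together, allowing any arrangement of gain and phase bands. Fix a gain margin $k>1$ and a phase margin $\delta\in(0,\pi/2]$, and define
$$\nu=\frac{\pi}{2\delta},\qquad D=k^\nu-k^{-\nu},\qquad V(r)=\frac{[(kr)^\nu-(kr)^{-\nu}]_+}{D}.\tag{5}$$
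Thus $V=0$ on $[0,1/k]$ and $V(1)=1$.

At a given frequency, the *gain margin holds* if $\overline\sigma(G_i)\overline\sigma(H)<1/k$ for all $i$. The *phase margin holds* if $W(G_i)\subset\operatorname{cone}[a_1,b_1]$ for all $i$ and $W(H)\subset\operatorname{cone}[a_2,b_2]$, for cones of width below $\pi$ with
$$-\pi+\delta<a_1+a_2,\qquad b_1+b_2<\pi-\delta .$$

At each $\omega\ge0$, assign charges $v_i(\omega)$ by one of the following rules. The rule may vary with frequency but is common to all converters. All transfer matrices are evaluated at $j\omega$.

1. **Gain rule** (always available):
$$v_i=\sum_{l=1}^2V\big(\sigma_l(G_i)\,\overline\sigma(H)\big).\tag{6}$$
2. **Phase rule.** If the phase margin holds, set $v_i=0$.
3. **Distance rule.** Choose complex $2\times2$ matrices $G_i^0$, and put $G^0=\operatorname{diag}(G_i^0)$. Suppose that, for some $\eta>0$, the following inverse exists and satisfies
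$$\overline\sigma\big(H(I+\tau G^0H)^{-1}\big)\le1/\eta\quad\text{for all }\tau\in\operatorname{cone}[-\delta,\delta],\ |\tau|\le k.\tag{7}$$
Then set
$$v_i=\frac{4}{\pi\nu D}\sum_{l=1}^2\Big[\big(3k\,\sigma_l(G_i-G_i^0)/\eta\big)^\nu-1\Big]_+ .\tag{8}$$

The third rule covers phase violations, including those of non-sectorial converters. Choose each $G_i^0$ in an admissible cone, with $G_i^0=G_i$ for compliant converters. If $H$ is invertible and $G^0,H$ have phase margin $\delta+\delta_1$, where $0<\delta_1\le\pi/2$, then
$$|x^*(H^{-1}+\tau G^0)x|\ge|x^*H^{-1}x|\sin\delta_1 .$$
Hence (7) holds with $\eta=\operatorname{dist}(0,W(H^{-1}))\sin\delta_1$, which is ${\rm gSCR}\cdot\sin\delta_1$ for an identical R/X ratio. Any other certificate that establishes (7) can be used in the same way. The matrices $G_i^0$ are chosen frequency by frequency and need not come from causal models.

For measurable charges, define the **index** of converter $i$, in units of ${\rm s}^{-1}$, and the total index:
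$$J_i=\frac2\pi\int_0^\infty v_i(\omega)\,d\omega,\qquad J=\sum_{i=1}^NJ_i .$$

**Theorem V.1 (Additive bound on instability).** *Suppose the gain margin or the phase margin holds at $\omega=\infty$. Then*
$$\boxed{\ \sum_n\operatorname{Re}\lambda_n\ \le\ \sum_{i=1}^NJ_i\ }\tag{9}$$
*Moreover, if $\lambda$ is an unstable pole and $d$ is the distance from $|\operatorname{Im}\lambda|$ to the set of frequencies with a nonzero charge, then*
$$d^2\le\operatorname{Re}\lambda\,(J-\operatorname{Re}\lambda)\le J^2/4 .\tag{10}$$

*Proof.* See Appendix C. ∎

A converter that meets the selected requirement at every frequency has $J_i=0$. Such converters contribute nothing to (9), regardless of their number or dynamic order. If the conditions of [1] hold on $[0,\infty]$, compactness gives uniform margins $k,\delta$ for which $J=0$. Lemma II.1 excludes poles on the imaginary axis, and the stability theorem of [1] follows.

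Inequality (10) gives a precise version of the observation in [1]: a slowly growing mode must oscillate near a frequency at which the margins fail.

**Example 2 (One violating converter).** Let $k=2$ and $\delta=45^\circ$. Suppose one of the margins holds everywhere outside a band of width 1 Hz. Inside the band, suppose one singular value of one converter is at most 1.2 times the network gain $1/\overline\sigma(H)$, and all the others are at most half the network gain. Then $J\le4V(1.2)<6\ {\rm s}^{-1}$. For any system size, the growth rates sum to less than $6\ {\rm s}^{-1}$, and every unstable mode lies within 0.5 Hz of the band.

A shift of the imaginary axis turns (9) into a count of modes.

**Corollary V.2 (Number of unstable modes).** *Under the assumption of Theorem V.1, suppose $G$ and $H$ have no poles in $\operatorname{Re}s\ge-\alpha$, where $\alpha>0$. Compute $J$ from $G(s-\alpha)$ and $H(s-\alpha)$. Then at most $J/\alpha$ closed-loop poles lie in $\operatorname{Re}s\ge0$. In particular, $J<\alpha$ implies stability.*

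*Proof.* Each such pole contributes at least $\alpha$ to (9) for the shifted system. ∎

### B. Optimality of the gain rule

**Proposition V.3 (Sharpness).** *Fix $k$, $\delta$, $N$ and $\gamma>0$. For every $c<1$ and $r_0>0$, there are a frequency $\omega_g>0$ and an $N$-converter system with an identical R/X ratio and ${\rm gSCR}=\gamma$ such that*

1. *one of the two margins holds at each $\omega\in(\omega_g,\infty]$;*
2. *$\sigma_l(G_i(j\omega))/\gamma\ge r_0$ for all $i,l$ and $\omega\in[0,\omega_g]$;*
3. *with the gain rule on $[0,\omega_g]$ and zero charges elsewhere, $\Lambda>cJ$.*

*Proof.* See Appendix D. ∎

Consequently, $V$ cannot be replaced by any function that vanishes on $[0,1/k]$ and is at most $cV(r)$ for all large $r$. Both the exponent $\pi/(2\delta)$ and the leading constant are optimal. We do not claim that the constants in (8) are optimal.

## VI. Comparison with Small Gain Analysis and Passivity-Based Analysis

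If gain information alone is used, the charge can be logarithmic. There is then also a converse for every given fleet of converters.

**Proposition VI.1 (Two-sided small gain bound).** *Let $\gamma>0$, $k>1$ and $\overline\sigma(G(\infty))<\gamma/k$. Define*
$$E_i(t)=\frac1\pi\int_0^\infty\sum_{l=1}^2\log^+\frac{t\,\sigma_l(G_i(j\omega))}{\gamma}\,d\omega .$$
*Then*
$$\sum_iE_i(1)\ \le\ \sup_{H\in\mathcal{RH}_\infty,\ \|H\|_\infty\le1/\gamma}\Lambda\ \le\ \frac{k+1}{k-1}\sum_iE_i(k).$$

*Proof.* See Appendix E. ∎

Thus a single network in this class can turn the gain excesses of all converters into growth simultaneously.

For an identical R/X ratio, the three tests compare as follows.

| Test satisfied outside the violated band | Charge for a large gain ratio $r$ |
|---|---|
| Gain margin | proportional to $\log r$ |
| Gain margin or passivity ($\delta=90^\circ$) | proportional to $r$ |
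| Gain margin or phase margin $\delta$ | proportional to $r^{\pi/(2\delta)}$ |

The phase condition admits more converters, as shown in [1]. By Proposition V.3, the price is a greater worst-case sensitivity to violations at other frequencies.

## VII. Conclusions

A failed decentralized gain-phase test still constrains the unstable poles. With one transition frequency, the plots determine their possible locations up to a level set. With prescribed margins, their total growth rate is at most a sum of local violation indices, and the charge for large gain violations is optimal.

The results concern linearized, open-loop stable models. The extremal examples are rational transfer matrices, and we do not claim that a particular controller architecture realizes them. Future work includes explicit pole regions that use gains and phases at the same frequency, and the best constants in the distance rule.

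## Appendix A: Proof of Theorem IV.1

For fixed $\lambda$, the kernels in (1) are integrable. This has two consequences.

- If $a$ and $b$ are changed by $O(\varepsilon)$, the arcs (4) converge uniformly as $\varepsilon\to0$. Their point on any given ray therefore converges to the unique point of $\Gamma(\lambda)$ on that ray.
- A jump between two Lipschitz phase functions can be replaced by a Lipschitz transition that stays between them, with an arbitrarily small change in $F(\lambda)$. We call this *smoothing*.

**Part 1.** By Lemma II.1, it suffices to prove the following statement.

> **(A)** Let $X\in\mathcal A$. Suppose the eigenvalues of $X(j\omega)$ have modulus at most $m$ on the gain band and lie in $\operatorname{cone}[a,b]$ on the phase band. Then the eigenvalues of $X(\lambda)$ lie in $\mathcal K(\lambda)$.

Suppose an eigenvalue $\mu$ lies outside $\mathcal K(\lambda)$. For small $\varepsilon>0$, the curve of the widened triple $(m,a-\varepsilon,b+\varepsilon)$ contains a point $p$ with $p/\mu\in(0,1)$. By (3) and (4),
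$$p=e^{F[\log m,\theta'](\lambda)}\beta_\xi(\lambda)^{-2u}$$
for some $\xi$ and $u\in\{0,1\}$, where $\theta'=b+\varepsilon$ for $y<\xi$ and $\theta'=a+2\pi-\varepsilon$ for $y>\xi$.

Smooth $\theta'$ to a function $\theta$ with $b+\varepsilon\le\theta\le a+2\pi-\varepsilon$, and define
$$\tau=c\,\beta_\xi^{2u}\,e^{-F[\log m,\theta]}\in\mathcal A,$$
where $c$ is chosen so that $\tau(\lambda)\mu=1$. As the smoothing interval shrinks, $c\to p/\mu$. We may thus assume $|c|<1$ and $|\arg c|<\varepsilon$.

By (2), the eigenvalues of $\tau X$ have modulus at most $|c|$ on the gain band. On the phase band, they are zero or have an argument in
$$[-2\pi+\varepsilon,-\varepsilon]+\arg c\subset(-2\pi,0),$$
so none is real and positive. Hence $\det(I-t\tau X)\ne0$ on the extended imaginary axis for all $t\in[0,1]$. Its winding number is independent of $t$ and is zero at $t=0$. By the argument principle, $\det(I-\tau X)$ has no zero in $\mathbb C_+$. This contradicts $\tau(\lambda)\mu=1$.

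**Part 2.** We show that every $\mu=tp$, with $p\in\Gamma(\lambda)$ and $0<t<1$, is an eigenvalue of $G_1(\lambda)H(\lambda)$ for a conforming pair. The claim is the case $\mu=-1$.

Narrow each plot of positive width by $\varepsilon$ at both ends. For small $\varepsilon$,
$$\mu=t'\,e^{F[\log m,\,\theta_C+\theta_N](\lambda)}\beta_\xi(\lambda)^{2u},\qquad 0<t'<1,\quad u\in\{0,1\},$$
where $\theta_C$ and $\theta_N$ switch from the upper to the lower edge of their narrowed plots at the same point $\xi$.

Smooth them to $\tilde\theta_C,\tilde\theta_N$, and for $\varepsilon'>0$ set
$$f_N=c_Ne^{F[\log m_N,\tilde\theta_N]},\qquad f_C=c_Ce^{F[\log m_C,\tilde\theta_C]}\Big(\frac{\beta_\xi^2+\varepsilon'}{1+\varepsilon'}\Big)^u .$$
For the constant network plot take $c_N=1$, so that $f_N=1/\gamma$. Otherwise take $c_N=\sqrt{t'}$. Choose $c_C$ so that $f_C(\lambda)f_N(\lambda)=\mu$. By linearity of $F$, we have $c_C\to t'/c_N\in(0,1)$ as $\varepsilon'$ and the smoothing interval tend to zero. We may thus assume $|c_C|<1$ and $|\arg c_C|<\varepsilon$.

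The last factor of $f_C$ has modulus at most one on the gain band and is positive on the phase band. Therefore $f_C$ takes its boundary values in the interiors of the prescribed discs and cones. So does $f_N$ when its plot has positive width. By compactness, this property survives small uniform perturbations. Polynomials in $(1-s)/(1+s)$ are dense among the scalar functions of $\mathcal A$. We may therefore take both functions rational, proper and stable, adding small constants to preserve their values at $\lambda$.

These functions may have complex coefficients. For such an $f$, put $f^\sharp(s)=\overline{f(\bar s)}$ and
$$X_f=U\operatorname{diag}(f,f^\sharp)U^*,\qquad U=\frac1{\sqrt2}\begin{bmatrix}1&1\\-j&j\end{bmatrix}.$$
Then $X_f\in\mathcal{RH}_\infty^{2\times2}$. By the symmetry of the plot, $f^\sharp$ conforms whenever $f$ does. Since the cones are convex, $X_f$ conforms as well. Take $G_1=X_{f_C}$ and $H=X_{f_N}$.

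If $I+L(\infty)$ is singular, add a small multiple of $(s-\lambda)/(s+1)$ to $f_C$. This restores invertibility and preserves conformity and the value at $\lambda$. ∎

## Appendix B: Proof of Corollary IV.2

If $\lambda$ is a pole, then $(A\otimes I_2+G(\lambda))z=0$ for a unit vector $z=(z_1,\dots,z_N)$. Hence
$$\sum_iz_i^*G_i(\lambda)z_i=-z^*(A\otimes I_2)z\le-{\rm gSCR}.$$
For each unit vector $x$, statement (A) applies to the scalar function $x^*G_i(s)x$. It gives $W(G_i(\lambda))\subset\mathcal K_i(\lambda)$.

The leftmost real point of $\operatorname{conv}\bigcup_i\mathcal K_i(\lambda)$ is therefore at most $-{\rm gSCR}$. It is a boundary point of the convex hull of a compact planar set, so it is a convex combination of at most two points of that set. Since each $\mathcal K_i(\lambda)$ contains $0$, the first claim follows.

For the converse, write the leftmost real point of the pair's hull as
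$$-\gamma'=tp+(1-t)p',\qquad \gamma'>\gamma,$$
where $p,p'$ belong to the union and lie on a supporting line. They are nonzero, because $0$ is an interior point. Part 2 of Appendix A, with the network plot $(1,0,0)$, gives conforming converters $X_f,X_{f'}$ with $f(\lambda)=p\gamma/\gamma'$ and $f'(\lambda)=p'\gamma/\gamma'$. Place them on one bus with capacity shares $t$ and $1-t$. Then $\gamma I_2+tX_f(\lambda)+(1-t)X_{f'}(\lambda)$ is singular. Invertibility at infinity is arranged as in Appendix A. ∎

## Appendix C: Proof of Theorem V.1

Let
$$\Omega=\{w:|w|>1/k,\ |\arg w|<\delta\},\qquad q(w)=\frac2D\sinh\big(\nu\log(kw)\big).$$
The map $q$ takes $\Omega$ conformally onto $\mathbb C_+$, with $q(1)=1$. Its inverse is $w=e^{Z(q)}/k$, where $Z$ maps the closed right half-plane homeomorphically onto the half-strip $\{\operatorname{Re}Z\ge0,\ |\operatorname{Im}Z|\le\delta\}$.

Put $h=\operatorname{Re}q$ on $\Omega$ and $h=0$ elsewhere. Then $h$ is continuous, nonnegative and subharmonic on $\mathbb C$. On $\Omega$ it equals $V(|w|)\cos(\nu\arg w)$, so
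$$h(w)\le V(|w|)\quad\text{for all }w.\tag{11}$$

**Lemma C.1.** *Let $X\in\mathcal A$, and let $s_n$ be the zeros of $\det(I-X(s))$ in $\mathbb C_+$, with multiplicity.*

*(a) If $X(\infty)$ has no eigenvalue in $\overline\Omega$, then*
$$\sum_n\operatorname{Re}s_n\le\frac1\pi\int_{\mathbb R}\operatorname{tr}h(X(j\omega))\,d\omega .$$

*(b) If $\kappa>1$ and $X(\infty)$ has spectral radius below $1/\kappa$, then, with $h_\kappa(w)=\log^+(\kappa|w|)$,*
$$\sum_n\operatorname{Re}s_n\le\frac{\kappa+1}{\kappa-1}\cdot\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}h_\kappa(X(j\omega))\,d\omega .$$

*Proof. Step 1: traces are subharmonic.* Let $\chi$ be continuous and subharmonic on $\mathbb C$. On a disc containing all spectra of $X$, the Riesz decomposition [19] gives
$$\chi(w)=\int\log|z-w|\,d\rho(z)+\operatorname{Re}g(w),$$
with $\rho$ a finite positive measure and $g$ holomorphic. Hence
$$\operatorname{tr}\chi(X(s))=\int\log|\det(zI-X(s))|\,d\rho(z)+\operatorname{Re}\operatorname{tr}g(X(s))$$
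is subharmonic in $\mathbb C_+$. It is continuous on the closure, because eigenvalues depend continuously on the matrix.

*Step 2: a function that detects the eigenvalue 1.* In case (a), take $c>2$, put $\psi=h$, and define
$$\varphi=c\operatorname{Re}q-\log\Big|\frac{q+1}{q-1}\Big|\ \text{ on }\Omega,\qquad\varphi=0\ \text{ elsewhere}.$$
The subtracted term is nonnegative and satisfies
$$\log\Big|\frac{q+1}{q-1}\Big|=\frac12\log\Big(1+\frac{4\operatorname{Re}q}{|q-1|^2}\Big)\le\frac{2\operatorname{Re}q}{(1-\operatorname{Re}q)^2}.$$
Since $c>2$, we have $\varphi\ge0$ near each point of $\partial\Omega$, where $\varphi$ vanishes.

In case (b), take $c>(\kappa+1)/(\kappa-1)$, put $\psi=h_\kappa$ and $z=\kappa w$, and define
$$\varphi=c\log|z|-\log\Big|\frac{\kappa z-1}{z-\kappa}\Big|\ \text{ for }|z|>1,\qquad\varphi=0\ \text{ elsewhere}.$$
The subtracted term is
$$\frac12\log\Big(1+\frac{(\kappa^2-1)(|z|^2-1)}{|z-\kappa|^2}\Big)\le\frac{(\kappa^2-1)(|z|^2-1)}{2(\kappa-|z|)^2}.$$
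The right side is asymptotic to $\frac{\kappa+1}{\kappa-1}\log|z|$ as $|z|\downarrow1$. Again $\varphi\ge0$ near the boundary.

In both cases, the local sub-mean inequality holds at boundary points. Away from the boundary, $\varphi$ is harmonic except for the singularity $\log|w-1|$. Thus $\chi=\varphi-\log|w-1|$ is continuous and subharmonic on $\mathbb C$. Also $\varphi\le c\psi$, and both $\varphi$ and $\psi$ vanish near the spectrum of $X(\infty)$.

*Step 3: comparison at infinity.* Select finitely many of the zeros, and put $B(s)=\prod_n(s-s_n)/(s+\bar s_n)$. The function
$$\operatorname{tr}\varphi(X)-\log|B|=\operatorname{tr}\chi(X)+\log|\det(I-X)/B|$$
is subharmonic in $\mathbb C_+$ and upper semicontinuous on its closure. Its boundary values are at most $c\operatorname{tr}\psi(X(j\omega))$. For large real $x$ we have $\operatorname{tr}\varphi(X(x))=0$, so the Poisson inequality gives
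$$-\log|B(x)|\le\frac c\pi\int_{\mathbb R}\frac{x}{x^2+\omega^2}\operatorname{tr}\psi(X(j\omega))\,d\omega .$$
Multiply by $x$ and let $x\to\infty$. The left side tends to $2\sum_n\operatorname{Re}s_n$, and the right side is at most $(c/\pi)\int\operatorname{tr}\psi(X(j\omega))\,d\omega$. Exhaust the zeros and let $c$ decrease to its threshold. ∎

We also use Weyl's inequality [20, Sec. 3.3]: if $f$ is continuous and nondecreasing on $[0,\infty)$ and $f(e^t)$ is convex, then the sum of $f$ over the moduli of the eigenvalues of a matrix is at most its sum over the singular values. This applies to $V$ and to $r\mapsto\log^+(\kappa r)$.

We claim that each of the three rules gives
$$\operatorname{tr}h(-L(j\omega))\le\sum_iv_i(\omega).\tag{12}$$

*Gain rule.* Combine (11), Weyl's inequality and $\sigma_l(GH)\le\sigma_l(G)\overline\sigma(H)$. The singular values of $G$ are those of its blocks, which gives (6).

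*Phase rule.* By Lemma II.1, $-L(j\omega)$ has no eigenvalue in $\Omega$.

*Distance rule.* Here we fix $\omega$ and apply Lemma C.1 with $q$ as the complex variable. Put
$$\tau(q)=ke^{-Z(q)},\qquad \Delta=G-G^0,\qquad X(q)=-\tau\,\Delta H(I+\tau G^0H)^{-1}.$$
By (7), $X\in\mathcal A$, $X(\infty)=0$, and $\sigma_l(X)\le|\tau|\sigma_l(\Delta)/\eta$. Moreover,
$$\det(I+\tau L)=\det(I-X)\det(I+\tau G^0H),$$
and the last factor does not vanish. Since $\tau=1/w$, the zeros of $\det(I-X)$ in $\mathbb C_+$ are the images $q(w)$ of the eigenvalues $w\in\Omega$ of $-L$, with multiplicity. Lemma C.1(b) with $\kappa=3$, followed by Weyl's inequality, gives
$$\operatorname{tr}h(-L)\le\frac1\pi\sum_l\int_{\mathbb R}\log^+\frac{3|\tau(jy)|\sigma_l(\Delta)}{\eta}\,dy .$$

From $\operatorname{Re}Z\ge0$ and $|q|\le2e^{\nu\operatorname{Re}Z}/D$, we obtain
$$|\tau(jy)|\le k\min\{1,(D|y|/2)^{-1/\nu}\}.$$
With $r=3k\sigma_l(\Delta)/\eta$, the $l$-th integral is therefore at most
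$$\frac4D\int_0^\infty\log^+\big(r\min\{1,t^{-1/\nu}\}\big)\,dt=\frac{4}{\nu D}[r^\nu-1]_+ .$$
Since $\Delta$ is block diagonal, this gives (8) and completes the proof of (12).

By Lemma II.1, the assumption at infinity keeps the spectrum of $-L(\infty)$ outside $\overline\Omega$. The left side of (12) is even in $\omega$, because $L$ has real coefficients. Lemma C.1(a), applied to $-L$, now gives (9).

Finally, $\operatorname{tr}h(-L(s))$ is subharmonic by Step 1, and it is at least $h(1)=1$ at an unstable pole $\lambda=x+jy$. Hence
$$1\le\frac1\pi\int_{\mathbb R}\frac{x\sum_iv_i(|\omega|)}{x^2+(\omega-y)^2}\,d\omega\le\frac{xJ}{x^2+d^2},$$
which is (10). ∎

## Appendix D: Proof of Proposition V.3

Take $A=\gamma I_N$ and $G_i=-\gamma w(s)I_2$ for a scalar function $w$. Then $L=-wI_{2N}$, and
$$\Lambda=2N\sum_{\lambda\in\mathbb C_+:\,w(\lambda)=1}\operatorname{Re}\lambda,\qquad J=\frac{2N}{\pi}\int_{-\omega_g}^{\omega_g}V(|w(j\omega)|)\,d\omega .$$

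For $0<\varepsilon<1$, the function $Q(s)=(s^2+\varepsilon^2)^{-1/2}$ maps $\mathbb C_+$ into itself. Its boundary values are positive for $|\omega|<\varepsilon$ and imaginary for $|\omega|>\varepsilon$. With $Z$ as in Appendix C, $0<\vartheta\le1/2$ and $0<\varrho\le\varepsilon$, define
$$w(s)=\frac1k\exp\big((1+\vartheta)Z(Q(s+\varrho))-\vartheta\big),\qquad\omega_g=(1+\vartheta)\varepsilon .$$
Then $w\in\mathcal A$ and $w(\bar s)=\overline{w(s)}$.

*Property 1.* For $|\omega|\ge\omega_g$, the point $Z(Q(j\omega))$ lies on the boundary of the half-strip. As $\varrho\to0$, $Z(Q(j\omega+\varrho))$ converges to it uniformly on this set. Thus, for $\varrho$ small relative to $\vartheta$ and $\varepsilon$, each such frequency satisfies
$$|w|<1/k\qquad\text{or}\qquad\delta<|\arg w|\le(1+\vartheta)\delta<\pi .$$
These give the gain margin and the phase margin, respectively.

*Property 2.* For $|\omega|\le\omega_g$, we have $|Q(j\omega+\varrho)|\ge1/(\sqrt6\,\varepsilon)$. Since $\operatorname{Re}Z(q)\to\infty$ as $|q|\to\infty$, it follows that $|w|>r_0$ on this band when $\varepsilon$ is small.

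*Property 3.* Fix $\varepsilon$ and let $\vartheta,\varrho\to0$ while maintaining Property 1. Then $w\to q^{-1}\circ Q$ locally uniformly in $\mathbb C_+$. The limit equals $1$ at $s=\sqrt{1-\varepsilon^2}$, so Hurwitz's theorem gives
$$\liminf\Lambda\ge2N\sqrt{1-\varepsilon^2}.$$
Since $e^{\nu\operatorname{Re}Z(q)}\le1+D|q|$ and $|Q(j\omega+\varrho)|\le|\omega^2-\varepsilon^2|^{-1/2}$, we have
$$V(|w(j\omega)|)\le D^{-1}\big(1+D|\omega^2-\varepsilon^2|^{-1/2}\big)^{3/2}.$$
The right side is integrable on $[-2\varepsilon,2\varepsilon]$. For $|\omega|<\varepsilon$, the limiting value of $w$ is real and positive, so $V(|w|)\to Q(j\omega)$. Dominated convergence gives
$$J\to\frac{2N}{\pi}\int_{-\varepsilon}^{\varepsilon}\frac{d\omega}{\sqrt{\varepsilon^2-\omega^2}}=2N .$$
Choosing $\varepsilon$ with $\sqrt{1-\varepsilon^2}>c$ yields $\Lambda>cJ$.

Finally, approximate $w$ uniformly by real polynomials in $(1-s)/(1+s)$. All three properties persist, by compactness and Hurwitz's theorem. The loop is well posed because $|w(\infty)|<1$. ∎

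## Appendix E: Proof of Proposition VI.1

The upper bound follows from Lemma C.1(b) with $X=-L$ and $\kappa=k$, together with Weyl's inequality.

For the lower bound, we use a network with a long delay, as suggested by the spectral asymptotics in [21]. Rescale so that $\gamma=1$. Let $\chi$ be an even, smooth, compactly supported function with $0\le\chi\le1$ that equals one wherever $\overline\sigma(G(j\omega))\ge1$. On the imaginary axis, put
$$K_0=\chi\,G^*(GG^*+\varepsilon I)^{-1/2}.$$
Then $\sup\overline\sigma(K_0)<1$, and $GK_0$ has eigenvalues $\chi\sigma_l(G)^2/\sqrt{\sigma_l(G)^2+\varepsilon}$.

The inverse Fourier transform of $K_0$ is a real Schwartz function. Truncate it smoothly to an interval $[-T_0,T_0]$, and let $K(s)$ be its bilateral Laplace transform. For small $\varepsilon$ and then large $T_0$, we have $\sup_\omega\overline\sigma(K(j\omega))<1$, and
$$\mathcal I=\int_{\mathbb R}\sum_l\log^+|\mu_l(\omega)|\,d\omega$$
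is arbitrarily close to $2\pi\sum_iE_i(1)$. Here $\mu_l(\omega)$ are the eigenvalues of $G(j\omega)K(j\omega)$.

For $T\ge T_0$, the function $H_T(s)=e^{-Ts}K(s)$ is entire and is $O(|s|^{-2})$ in the closed right half-plane. Bode's integral [11] states that a function $g$, analytic on that half-plane and equal to $1+O(|s|^{-2})$ there, satisfies $\int_{\mathbb R}\log|g(j\omega)|\,d\omega=2\pi\sum\operatorname{Re}s_n$, summed over its zeros in $\mathbb C_+$. Applying it to $\det(I+GH_T)$ gives
$$2\pi\Lambda(T)=\mathcal I+\mathcal E(T),\qquad \mathcal E(T)=\int_{\mathbb R}\sum_l\log|1+e^{-j\omega T}z_l(\omega)|\,d\omega,$$
where $z_l=\mu_l$ if $|\mu_l|\le1$ and $z_l=1/\bar\mu_l$ otherwise.

Put $c_n=\sum_lz_l^n$, with Fourier transform $\hat c_n$. We have $|c_n|\le\sum_l|z_l|\in L^1\cap L^2$. By Plancherel's theorem, the function $T\mapsto\hat c_n(nT)$ has $L^2$ norm at most $Cn^{-1/2}$, with $C$ independent of $n$.

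If each $z_l$ is multiplied by $t<1$, the integral defining $\mathcal E(T)$ becomes
$$\operatorname{Re}\sum_{n\ge1}\frac{(-1)^{n+1}t^n}{n}\,\hat c_n(nT),$$
whose $L^2$ norm in $T$ is at most $C\sum_nn^{-3/2}$. As $t\uparrow1$, it converges to $\mathcal E(T)$ by dominated convergence. Indeed, $|1+tz|\ge|1+z|/2$ for $|z|\le1$, and $\log|\det(I+GH_T)|$ is integrable on the axis. Fatou's lemma now gives $\mathcal E\in L^2(T_0,\infty)$, so $|\mathcal E(T)|$ is arbitrarily small for some $T$.

Approximate this $H_T$ uniformly by matrices in $\mathcal{RH}_\infty$ of norm below one. By Hurwitz's theorem, the loss in $\Lambda$ is arbitrarily small. This proves the lower bound. ∎
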